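\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\hx}{\hat x}
\newcommand{\hy}{\hat y}
\newcommand{\DP}{\mathrm{DP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{A Dirichlet--Normal Dichotomy for Posterior Invariance under Either Margin Constraint in Bilinear Odds Ratio Models}
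\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data on two variables can be collected with either margin fixed by design, as in cohort and case-control studies. This paper asks which proper priors make that choice irrelevant to inference about the odds ratios. The variables are vectors of any dimension, discrete or continuous, and possibly unbounded. The log odds ratios are bilinear, and the baseline distributions are arbitrary laws with everywhere finite moment generating functions. We require the two designs to give the same Bayes factors against independence at every sample size. We assume that, under independence, the margins are nondegenerate, have finite fifth predictive moments, and do not have known means. We prove that exactly two families of priors then meet the requirement. In one, both margins are Dirichlet processes. In the other, the variables are jointly normal, and the prior given the odds ratios is normal--Wishart or its known-covariance limit. No parametric form, prior density or prior independence is assumed.
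\end{abstract}

\section{Introduction}

A two-way contingency table records how often each pair of values of two variables, $X$ and $Y$, occurs in a sample. A prospective study fixes the values of $X$ and observes $Y$. A retrospective study does the reverse. Both designs identify the odds ratios
\begin{align}
\frac{\theta(x,y)\,\theta(\tilde x,\tilde y)}{\theta(x,\tilde y)\,\theta(\tilde x,y)},
\end{align}
where $\theta$ is the joint mass function or density. In the bilinear odds ratio model (Chen, 2007; Osius, 2009), $X$ and $Y$ are vectors, these ratios equal $\exp\{(x-\tilde x)^\top\beta(y-\tilde y)\}$ for a matrix $\beta$, and the margins are left unspecified.

\begin{example}[Tables and logistic regression]
Code the categories of each variable by the origin and the standard basis vectors. Every table with positive cells then belongs to the model, and the entries of $\beta$ are its log odds ratios. If $Y$ is coded in this way and $X$ is any covariate vector, the model is multinomial logistic regression.
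\end{example}

\begin{example}[Normal vectors]
Every nonsingular normal distribution for $(X,Y)$ belongs to the model. The off-diagonal block of its precision matrix is $-\beta$.
\end{example}

Profile likelihood inference about $\beta$ does not depend on which margin was fixed (Prentice and Pyke, 1979; Osius, 2009). For Bayesian inference the answer depends on the prior. Stern et al.\ (2026) show that fixing a margin of a finite table leaves the posterior of the odds ratios unchanged if that margin is \textit{a priori} independent of the conditional probabilities. Priors with this independence for both margins are the strong hyper Markov laws of Dawid and Lauritzen (1993), whose two basic examples are the Dirichlet and the normal--Wishart. Byrne and Dawid (2014) show that such laws make prospective and retrospective posteriors agree, and that they keep the property when conditioned on the odds ratios. Their construction contains, directly or as limits, the priors that Seaman and Richardson (2004) and Staicu (2010) found for finitely many covariate values.

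The closest converse results start from a given parametric family and assume prior independence. Geiger and Heckerman (1997, 2002) treat the multinomial and normal families separately, for priors with densities. The normal case is closely tied to the Matsumoto--Yor property (Letac and Weso{\l}owski, 2000; Massam and Weso{\l}owski, 2006). These results do not say whether some other model, such as a gamma regression or a mixture of normals, carries a prior under which the two designs agree.

This paper answers that question for the bilinear model. We allow all baseline distributions with everywhere finite moment generating functions, and ask that the two designs give the same Bayes factors against independence. Suppose that, under independence, the margins are nondegenerate, have finite fifth predictive moments, and have unknown means. We prove that the prior then belongs to one of two explicit families. The first is the Dirichlet process form of the priors of Byrne and Dawid. The second is the conditioned normal--Wishart, together with its known-covariance limit. So, under these conditions, agreement between the designs forces the margins to be either discrete or exactly normal.

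Section~\ref{sec:def} defines the model, the invariance requirement and the two families. Section~\ref{sec:main} states the classification and its consequences. The proofs are in Section~\ref{sec:proofs}.

\section{Definitions and Notation}
\label{sec:def}

For a measure $w$ and a function $g$, write $w(g)=\int g\,dw$, and let $[e^gw]$ be the probability measure proportional to $e^gw$. Let $\sM_d$ be the set of probability measures $w$ on $\R^d$ for which $\Lambda_w(t):=\log\int e^{t^\top z}w(dz)$ is finite for every $t$. Throughout, $X\in\R^d$ and $Y\in\R^r$. The parameter $\beta$ ranges over a set $\sB\subseteq\R^{d\times r}$ that contains all sufficiently small matrices of rank at most one. Any neighborhood of $0$ will do.

\begin{definition}
In the \emph{prospective model}, $\bx=(x_1,\ldots,x_n)$ is fixed and the $Y_i$ are independent with laws $\nu_{x_i}$. In the \emph{retrospective model}, $\by=(y_1,\ldots,y_n)$ is fixed and the $X_i$ are independent with laws $\kappa_{y_i}$. Here
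\begin{align}
\nu_x(dy)=e^{x^\top\beta y-\Lambda_v(\beta^\top x)}v(dy),\qquad
\kappa_y(dx)=e^{x^\top\beta y-\Lambda_u(\beta y)}u(dx),
\end{align}
and the \emph{baselines} $v\in\sM_r$ and $u\in\sM_d$ are nuisance parameters.
\end{definition}

A \emph{prior system} assigns to each $\beta\in\sB$ a probability distribution $G_\beta$ for $v$ and a probability distribution $H_\beta$ for $u$. The predictive laws of the two models are
\begin{align}
\mathsf P_\beta(d\by\mid\bx)=\int\prod_{i=1}^n\nu_{x_i}(dy_i)\,G_\beta(dv),\qquad
\mathsf R_\beta(d\bx\mid\by)=\int\prod_{i=1}^n\kappa_{y_i}(dx_i)\,H_\beta(du).
\end{align}
At $\beta=0$ they do not depend on the fixed margin, and we denote them by $\mathsf P_0$ and $\mathsf R_0$.

\begin{definition}
\label{def:inv}
A prior system is \emph{invariant} if, for every $\beta\in\sB$ and $n\geq1$, there is a measurable function $L_\beta$ such that
\begin{align*}
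\mathsf P_\beta(d\by\mid\bx)&=L_\beta(\bx,\by)\,\mathsf P_0(d\by)&&\text{for $\mathsf R_0$-almost every $\bx$},\\
\mathsf R_\beta(d\bx\mid\by)&=L_\beta(\bx,\by)\,\mathsf R_0(d\bx)&&\text{for $\mathsf P_0$-almost every $\by$}.
\end{align*}
\end{definition}

That is, the Bayes factors of $\beta$ against independence exist in both models and coincide. Subject to measurability in $\beta$, any prior $\pi$ for $\beta$ then has posterior proportional to $L_\beta\,\pi(d\beta)$ in both models. Conversely, a Bayes factor can be read from the posterior of a prior on $\{0,\beta\}$.

We now define the two families. Let $\DP_a$ denote the Dirichlet process with finite base measure $a$ (Ferguson, 1973).

\begin{definition}
\label{def:dir}
Let $a$ and $b$ be measures on $\R^d$ and $\R^r$ with finite second moments and the same total mass $s\in(0,\infty)$. The \emph{Dirichlet system} is
\begin{align*}
G_\beta(dv)&\propto\exp\Big\{-\int\Lambda_v(\beta^\top x)\,a(dx)\Big\}\,\DP_b(dv),\\
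H_\beta(du)&\propto\exp\Big\{-\int\Lambda_u(\beta y)\,b(dy)\Big\}\,\DP_a(du).
\end{align*}
\end{definition}

Exponentially tilted Dirichlet process baselines are also used by Alam et al.\ (2025), with a prior that is independent of the regression coefficients. The weights above tie the baseline to $\beta$.

\begin{definition}
\label{def:normal}
Let $s\in(0,\infty)$ and $k\in(0,\infty]$, let $m_X,m_Y$ be vectors, and let $\Sigma_X,\Sigma_Y$ be positive definite. Under $G_\beta$ in the \emph{normal system},
\begin{align*}
\nu_x=\mathrm N\big(\mu+B^{-1}\beta^\top(x-m_X),\,B^{-1}\big),\qquad
\mu\mid B\sim\mathrm N\big(m_Y,(sB)^{-1}\big).
\end{align*}
If $k<\infty$, the positive definite matrix $B$ has density proportional to $e^{k\Psi(B)}$, where
\begin{align}
\label{eq:Psi}
\Psi(B)=\log\det B-\tr(\Sigma_YB)-\tr(\Sigma_X\beta B^{-1}\beta^\top).
\end{align}
The prior $H_\beta$ is obtained by exchanging $X$ with $Y$ and $\beta$ with $\beta^\top$, and its precision matrix is denoted by $A$. If $k=\infty$, then $A$ and $B$ are the constants for which
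\begin{align}
\label{eq:Omega}
\Omega=\begin{pmatrix}A&-\beta\\-\beta^\top&B\end{pmatrix}
\end{align}
is positive definite and $\Omega^{-1}$ has diagonal blocks $\Sigma_X$ and $\Sigma_Y$.
\end{definition}

These constants exist and are unique. As in Dempster (1972), $\Omega^{-1}$ is the maximizer of the strictly concave function $\frac12\log\det\Sigma+\tr(\beta^\top\Sigma_{XY})$ over positive definite $\Sigma$ with the given diagonal blocks. For finite $k$, the normal system arises from a normal--Wishart prior by conditioning on the off-diagonal block of the precision matrix.

\section{Priors for which it does not matter which margin is fixed}
\label{sec:main}

Definition~\ref{def:inv} does not require the prospective and retrospective priors to come from one prior on joint distributions. The next lemma shows that they do. It also shows that the independence assumed by Stern et al.\ (2026) must hold for both margins.

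\begin{lemma}
\label{lemma:indep}
Let the prior system be invariant and let $\beta\in\sB$. There are random probability measures $p,q,u,v$ on a common space such that
\begin{align*}
(p,v)\sim H_0\otimes G_\beta,\qquad (q,u)\sim G_0\otimes H_\beta,\qquad
\theta:=p(dx)\,\nu_x(dy)=q(dy)\,\kappa_y(dx).
\end{align*}
Under these laws for $\theta$, sampling with neither margin fixed also has Bayes factor $L_\beta$.
\end{lemma}

Thus $H_0$ and $G_0$ are the laws of the margins $p$ and $q$, whatever the value of $\beta$. Our assumptions concern only these two laws.

\begin{assumption}
\label{ass}
For $p\sim H_0$ and $q\sim G_0$:
\begin{enumerate}
\item almost surely, $p$ and $q$ have nonsingular covariance matrices;
\item $\E\,p(|x|^5)<\infty$ and $\E\,q(|y|^5)<\infty$;
\item the mean of $p$ is not almost surely constant.
\end{enumerate}
\end{assumption}

For a finite table, the first condition says that the marginal probabilities are positive. The second condition is automatic for bounded variables. The third excludes exact prior knowledge of the mean, and Example~\ref{ex:known} shows that it cannot be dropped.

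\begin{theorem}
\label{thm}
\leavevmode
\begin{enumerate}
\item Every Dirichlet system and every normal system is invariant.
\item Every invariant prior system that satisfies Assumption~\ref{ass} is a Dirichlet system or a normal system.
\end{enumerate}
\end{theorem}

The first part is a computation. For finite tables and for the normal--Wishart it is essentially due to Dawid and Lauritzen (1993) and Byrne and Dawid (2014). The second part is the main result.

Its proof studies the functions whose predictive mean is linear in the data. Such linearity is known to characterize conjugate priors (Diaconis and Ylvisaker, 1979) and the Dirichlet process (Lo, 1991), but here it has to be derived. An expansion at $\beta=0$ gives it for affine functions. Lemma~\ref{lemma:indep} then carries it from $y$ to the regression function $x\mapsto\int y\,\nu_x(dy)$. For normal margins the regression is affine, and nothing new is gained. Otherwise, its Taylor expansion yields quartic polynomials. Tilting by a quartic can push a baseline onto two points, so that the regression becomes a logistic curve. Logistic curves span a dense subspace, which forces a Dirichlet process.

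Since a Dirichlet process is almost surely discrete, the theorem has the following consequence.

\begin{corollary}
\label{cor}
Consider an invariant system that satisfies Assumption~\ref{ass}. If either margin has positive prior probability of not being discrete, then $(X,Y)$ is jointly normal under almost every $\theta$. If either margin has positive prior probability of not being normal, then both margins are Dirichlet processes with the same total mass.
\end{corollary}

\begin{example}[Finite tables]
Suppose that the marginal probabilities are positive and that the row probabilities are not known exactly. By Theorem~\ref{thm}, the invariant prospective priors are those with density proportional to
\begin{align*}
\prod_j v_j^{b_j-1}\prod_i\Big(\sum_j e^{\beta_{ij}}v_j\Big)^{-a_i},\qquad \sum_ia_i=\sum_jb_j,
\end{align*}
where $a_i,b_j>0$ and $\beta_{ij}=0$ in the reference row and column. This is the law of the baseline given the odds ratios under a Dirichlet prior whose parameters have row sums $a_i$ and column sums $b_j$.
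\end{example}

\begin{example}[Case-control studies with continuous covariates]
Let $Y\in\{0,1\}$ and let $\alpha$ be the intercept of the logistic regression. In a Dirichlet system, its density given $\beta$ is proportional to
\begin{align*}
\exp\Big\{b(\{1\})\,\alpha-\int\log\big(1+e^{\alpha+x^\top\beta}\big)\,a(dx)\Big\}.
\end{align*}
Byrne and Dawid (2014) point out that the Dirichlet process mixture of M\"uller and Roeder (1997) lacks the independence properties that justify a prospective analysis. Corollary~\ref{cor} shows that, under Assumption~\ref{ass}, no prior on continuous covariate distributions is invariant. This includes normal covariates, because a binary $Y$ is not normal.
\end{example}

\begin{example}[Known margins]
\label{ex:known}
Fix positive margins $p$ and $q$ for a $2\times2$ table. Let $\theta_\beta$ be the table with these margins and odds ratio $e^\beta$, and let $G_\beta$ and $H_\beta$ be point masses at its baselines. This system is invariant, with $L_\beta=\prod_i\theta_\beta(x_i,y_i)/\{p(x_i)q(y_i)\}$. It satisfies the first two parts of Assumption~\ref{ass} and belongs to neither family.
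\end{example}

\section{Conclusion}

In the bilinear odds ratio model, and under Assumption~\ref{ass}, prospective and retrospective Bayes factors agree precisely for the Dirichlet and normal systems. The two classical strong hyper Markov examples therefore account for all solutions, even among nonparametric priors. An analyst who meets these assumptions and gives positive probability to a continuous, non-normal margin cannot ignore the design and still obtain the exact posterior in every case.

The classification does not cover improper priors, known means, or baselines whose moment generating function is finite on only part of the space. We do not know whether the fifth moment condition can be removed.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alam, E., Rathouz, P.~J. and M\"uller, P. (2025). DPGLM: a semiparametric Bayesian GLM with inhomogeneous normalized random measures. arXiv:2502.17827.
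\item Blackwell, D. and MacQueen, J.~B. (1973). Ferguson distributions via P\'olya urn schemes. \emph{Ann. Statist.} 1, 353--355.
\item Byrne, S.~P.~J. and Dawid, A.~P. (2014). Retrospective-prospective symmetry in the likelihood and Bayesian analysis of case-control studies. \emph{Biometrika} 101, 189--204.
\item Chen, H.~Y. (2007). A semiparametric odds ratio model for measuring association. \emph{Biometrics} 63, 413--421.
\item Cifarelli, D.~M. and Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. \emph{Ann. Statist.} 18, 429--442.
\item Dawid, A.~P. and Lauritzen, S.~L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. \emph{Ann. Statist.} 21, 1272--1317.
\item Dempster, A.~P. (1972). Covariance selection. \emph{Biometrics} 28, 157--175.
\item Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. \emph{Ann. Statist.} 7, 269--281.
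\item Ferguson, T.~S. (1973). A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.} 1, 209--230.
\item Geiger, D. and Heckerman, D. (1997). A characterization of the Dirichlet distribution through global and local parameter independence. \emph{Ann. Statist.} 25, 1344--1369.
\item Geiger, D. and Heckerman, D. (2002). Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. \emph{Ann. Statist.} 30, 1412--1440.
\item Letac, G. and Weso{\l}owski, J. (2000). An independence property for the product of GIG and gamma laws. \emph{Ann. Probab.} 28, 1371--1383.
\item Lo, A.~Y. (1991). A characterization of the Dirichlet process. \emph{Statist. Probab. Lett.} 12, 185--187.
\item Marcinkiewicz, J. (1939). Sur une propri\'et\'e de la loi de Gauss. \emph{Math. Z.} 44, 612--618.
\item Massam, H. and Weso{\l}owski, J. (2006). The Matsumoto--Yor property and the structure of the Wishart distribution. \emph{J. Multivariate Anal.} 97, 103--123.
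\item M\"uller, P. and Roeder, K. (1997). A Bayesian semiparametric model for case-control studies with errors in variables. \emph{Biometrika} 84, 523--537.
\item Osius, G. (2009). Asymptotic inference for semiparametric association models. \emph{Ann. Statist.} 37, 459--489.
\item Prentice, R.~L. and Pyke, R. (1979). Logistic disease incidence models and case-control studies. \emph{Biometrika} 66, 403--411.
\item Seaman, S.~R. and Richardson, S. (2004). Equivalence of prospective and retrospective models in the Bayesian analysis of case-control studies. \emph{Biometrika} 91, 15--25.
\item Staicu, A.-M. (2010). On the equivalence of prospective and retrospective likelihood methods in case-control studies. \emph{Biometrika} 97, 990--996.
\item Stern, R.~B., Gong, R., Kadane, J.~B., Schervish, M.~J. and Seidenfeld, T. (2026). Posterior invariance of multiplicative contrasts under margin constraints in contingency tables. arXiv:2604.24490.
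\item Tsilevich, N., Vershik, A. and Yor, M. (2001). An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. \emph{J. Funct. Anal.} 185, 274--296.
\end{list}}

\section{Proofs}
\label{sec:proofs}

\subsection*{Proof of Lemma~\ref{lemma:indep}}

\begin{proof}
Let $\theta_1=p(dx)\nu_x(dy)$ with $(p,v)\sim H_0\otimes G_\beta$, and let $\theta_2=q(dy)\kappa_y(dx)$ with $(q,u)\sim G_0\otimes H_\beta$. By invariance, for every $n$,
\begin{align*}
\E\,\theta_1^{\otimes n}=\mathsf R_0(d\bx)\,\mathsf P_\beta(d\by\mid\bx)
=L_\beta\cdot(\mathsf R_0\otimes\mathsf P_0)
=\mathsf P_0(d\by)\,\mathsf R_\beta(d\bx\mid\by)=\E\,\theta_2^{\otimes n}.
\end{align*}
These moment measures determine the law of a random probability measure. Hence $\theta_1$ and $\theta_2$ have the same law, and the two constructions can be coupled so that $\theta_1=\theta_2$. The display also proves the claim about the Bayes factor.
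\end{proof}

Dividing both expressions for $\theta$ by $e^{x^\top\beta y}$ gives two equal product measures. Therefore
\begin{align}
\label{eq:uv}
v=[e^{-\Lambda_u(\beta\,\cdot)}q],\qquad u=[e^{-\Lambda_v(\beta^\top\cdot)}p],\qquad
\theta\propto e^{x^\top\beta y}u(dx)v(dy).
\end{align}

\subsection*{Proof of Theorem~\ref{thm}.1}

The next lemma is the quasi-invariance of the gamma process (Tsilevich et al., 2001), in normalized form. Its last statement is the identity of Cifarelli and Regazzini (1990).

\begin{lemma}
\label{lemma:tilt}
Let $q\sim\DP_b$, where $b$ has mass $s$, and let $f\in L^1(b)$. Then $q(e^{|f|})<\infty$ almost surely, and the law of $[e^{-f}q]$ is $e^{b(f)}\,v(e^f)^{-s}\,\DP_b(dv)$. In particular, $\E\,q(e^f)^{-s}=e^{-b(f)}$.
\end{lemma}

\begin{proof}
Let $T\sim\text{Gamma}(s,1)$ be independent of $q$. The gamma process $N=Tq$ satisfies $\E e^{-N(h)}=e^{-b(\log(1+h))}$ for measurable $h\geq0$. Taking $h=te^{|f|}$ and $t\downarrow0$ gives the finiteness. If $f\geq0$, a comparison of Laplace functionals shows that the law of $e^{-f}N$ has density $\exp\{b(f)-N(e^f-1)\}$ with respect to that of $N$. This density is positive, and inverting the relation gives the same formula for $f\leq0$. The general case follows because the restrictions of $N$ to $\{f\geq0\}$ and $\{f<0\}$ are independent. Finally, integrate out $T$.
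\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}.1]
\emph{Dirichlet systems.} Let $u\sim\DP_a$ and $v\sim\DP_b$ be independent, and put
\begin{align*}
Z(u,v)=\iint e^{x^\top\beta y}\,u(dx)\,v(dy),\qquad Z_\beta(a,b)=\E\,Z(u,v)^{-s}.
\end{align*}
The function $\Lambda_v(\beta^\top x)$ lies above a linear function of $x$. It lies below $c|x|^2+\log v(e^{c|y|^2})$ for a constant $c$. By Lemma~\ref{lemma:tilt}, it therefore belongs to $L^1(a)$ almost surely. The same holds with the variables exchanged. Integrating first over $u$, or first over $v$, gives
\begin{align}
\label{eq:Z}
Z_\beta(a,b)=\E\,e^{-a(\Lambda_v(\beta^\top\cdot))}=\E\,e^{-b(\Lambda_u(\beta\,\cdot))}>0.
\end{align}
By Jensen's inequality, $a(\Lambda_v(\beta^\top\cdot))\geq s\Lambda_v(\beta^\top m)$, where $m=a(x)/s$. So $Z_\beta(a,b)<\infty$ by Lemma~\ref{lemma:tilt}, and the priors are proper. Conjugacy of the Dirichlet process and \eqref{eq:Z} now show that both models have Bayes factor
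\begin{align*}
L_\beta(\bx,\by)=\exp\Big\{\sum_ix_i^\top\beta y_i\Big\}\,
\frac{Z_\beta\big(a+\sum_i\delta_{x_i},\,b+\sum_i\delta_{y_i}\big)}{Z_\beta(a,b)}.
\end{align*}

\emph{Normal systems.} Translate the variables so that $m_X=0$ and $m_Y=0$. Let
\begin{align*}
S_{xy}=\sum_ix_iy_i^\top-\frac{1}{s+n}\Big(\sum_ix_i\Big)\Big(\sum_iy_i\Big)^\top,
\end{align*}
and define $S_{xx}$ and $S_{yy}$ likewise. After $\mu$ is integrated out, the density of $\by$ given $\bx$ and $B$ is, up to a constant that depends only on $n,s,r$,
\begin{align}
\label{eq:normlik}
(\det B)^{n/2}\exp\Big\{\tr(\beta^\top S_{xy})-\tfrac12\tr(S_{yy}B)-\tfrac12\tr(S_{xx}\beta B^{-1}\beta^\top)\Big\}.
\end{align}
For $k<\infty$, the prospective Bayes factor is therefore
\begin{align*}
e^{\tr(\beta^\top S_{xy})}\,
\frac{I_{k+n/2}(k\Sigma_X+\frac12S_{xx},\,k\Sigma_Y+\frac12S_{yy})}{I_k(k\Sigma_X,k\Sigma_Y)},
\end{align*}
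where, integrating over positive definite matrices,
\begin{align*}
I_k(U,V)=\frac{\int(\det B)^ke^{-\tr(VB)-\tr(U\beta B^{-1}\beta^\top)}dB}{\int(\det B)^ke^{-\tr(VB)}dB}
=\frac{\iint_{\Omega\succ0}(\det\Omega)^ke^{-\tr(UA)-\tr(VB)}dA\,dB}{\iint(\det A\det B)^ke^{-\tr(UA)-\tr(VB)}dA\,dB}.
\end{align*}
The second equality follows by substituting $A=K+\beta B^{-1}\beta^\top$ in the numerator, so that $\det\Omega=\det K\det B$. The last expression is symmetric in the two variables, so the retrospective Bayes factor is the same.

For $k=\infty$, we have $\beta B^{-1}\beta^\top=A-\Sigma_X^{-1}$ and $\det B=\det\Omega\det\Sigma_X$. By \eqref{eq:normlik}, the Bayes factor is
\begin{align*}
(\det\Omega\det\Sigma_X\det\Sigma_Y)^{n/2}\,
e^{\tr(\beta^\top S_{xy})-\frac12\tr(S_{xx}(A-\Sigma_X^{-1}))-\frac12\tr(S_{yy}(B-\Sigma_Y^{-1}))},
\end{align*}
which is again symmetric.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm}.2}

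Fix an invariant system that satisfies Assumption~\ref{ass}. For each $\beta$ we work on the space of Lemma~\ref{lemma:indep}, and let $(X_i,Y_i)_{i\geq1}$ be conditionally independent draws from $\theta$. Then $(p,X_1,X_2,\ldots)$ is independent of $v$, and its law does not depend on $\beta$. The same holds for $(q,Y_1,Y_2,\ldots)$ and $u$.

For unit vectors $\xi\in\R^d$ and $\zeta\in\R^r$, write $\hx=\xi^\top x$ and $\hy=\zeta^\top y$. If $\beta=\varepsilon\xi\zeta^\top$, then $\nu_x=[e^{\varepsilon\hx\hy}v]$. We always take $\varepsilon>0$, so $\hy$ is stochastically increasing in $\hx$. For a signed measure $w$ on $\R^r$, let $\|w\|=\int e^{2|\hy|}\,d|w|$.

\begin{lemma}
\label{lemma:small}
Let $\beta=\varepsilon\xi\zeta^\top$. For every $R$, $\sup_{|x|\leq R}\|\nu_x-q\|\to0$ in probability as $\varepsilon\downarrow0$. In particular, $\|v-q\|\to0$ in probability.
\end{lemma}

\begin{proof}
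Let $R'\geq R$ and $\delta\leq1/2$. Consider the event on which $q(e^{4|\hy|})\leq C$ and $p(|x|>R')\leq\delta$. Since $q=\int\nu_x\,p(dx)$, on this event some $|x_0|\leq R'$ has $\nu_{x_0}(e^{4|\hy|})\leq2C$. For $|x|\leq R'$ we have $\nu_x=[e^{t\hy}\nu_{x_0}]$ with $|t|\leq2\varepsilon R'$. Also, $|e^{t\hy}-1|\leq|t|e^{|\hy|}$ for $|t|\leq1$. Hence $\|\nu_x-\nu_{x_0}\|\leq C'\varepsilon$ for small $\varepsilon$, where $C'$ depends only on $C$ and $R'$.

By the Cauchy--Schwarz inequality, $\int_{|x|>R'}\|\nu_x\|\,p(dx)\leq(C\delta)^{1/2}$. So the supremum is at most $2C'\varepsilon+(C\delta)^{1/2}+2C\delta$. Choose $C$ large, then $\delta$ small, then $R'$ large. The event then has probability close to one, uniformly in $\varepsilon$.
\end{proof}

\begin{lemma}
\label{lemma:linear}
Let $m_X=\E X_1$ and $m_Y=\E Y_1$. There is $s\in(0,\infty)$ such that, for all $n$,
\begin{align*}
\E[X_{n+1}\mid X_1,\ldots,X_n]=\frac{sm_X+\sum_{i\leq n}X_i}{s+n},\qquad
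\E[Y_{n+1}\mid Y_1,\ldots,Y_n]=\frac{sm_Y+\sum_{i\leq n}Y_i}{s+n}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\beta=\varepsilon\xi\zeta^\top$ and $h(y)=\tanh\hy$. Let $h_n$ be a symmetric version of $\E[h(Y_{n+1})\mid Y_1,\ldots,Y_n]$ that is bounded by one and does not depend on $\beta$. Put
\begin{align*}
W=h(y_{n+1})-h_n(y_1,\ldots,y_n),\qquad
J(x_1,\ldots,x_{n+1})=(\nu_{x_1}\otimes\cdots\otimes\nu_{x_{n+1}})(W).
\end{align*}
Let $F=F(X_1,\ldots,X_n)$ be bounded with mean zero. Since $u$ is independent of the $Y_i$, the variables $Y_{n+1}$ and $(X_1,\ldots,X_n)$ are independent given $Y_1,\ldots,Y_n$. Hence $\E[FJ(X_1,\ldots,X_{n+1})]=0$. Let $X_0$ have the law of $X_1$ and be independent of everything else. Since $F$ is independent of $(v,X_0)$, also $\E[FJ(X_0,\ldots,X_0)]=0$.

Subtract these identities, interpolate along $X_j(\tau)=X_0+\tau(X_j-X_0)$, and divide by $\varepsilon$. This gives
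\begin{align}
\label{eq:interp}
\sum_{i=1}^{n+1}\E\Big[F\,(\hat X_i-\hat X_0)\int_0^1C_i(\tau)\,d\tau\Big]=0,
\end{align}
where $C_i(\tau)$ is the covariance of $\hy_i$ and $W$ under $\bigotimes_j\nu_{X_j(\tau)}$. Both $\nu_x(\hy^+)$ and $\nu_x(\hy^-)$ are monotone in $\hx$, so
\begin{align*}
|C_i(\tau)|\leq4\nu_{X_i}(|\hy|)+4\nu_{X_0}(|\hy|).
\end{align*}
By Jensen's inequality, the right side has $L^4$ norm at most $8(\E|Y_1|^4)^{1/4}$ for all $\varepsilon$.

Let $C_i^q$ be the same covariance under $q^{\otimes(n+1)}$, and let $\gamma_i=\E C_i^q$. By Lemma~\ref{lemma:small}, $\sup_\tau|C_i(\tau)-C_i^q|\to0$ in probability, and hence in $L^2$. So the integral in \eqref{eq:interp} may be replaced by $C_i(0)$, with an error that tends to zero. The pair $(X_0,C_i(0))$ is independent of $X_1,\ldots,X_{n+1}$, and $\E C_i(0)\to\gamma_i$. It follows that
\begin{align*}
\sum_{i=1}^{n+1}\gamma_i\,\E[F\hat X_i]=0.
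\end{align*}
Here $\gamma_1=\cdots=\gamma_n$ and $\gamma_{n+1}=\E\Cov_q(\hy,\tanh\hy)>0$. None of these numbers depends on $\xi$ or $F$. With $\lambda_n=-\gamma_1/\gamma_{n+1}$, we obtain
\begin{align}
\label{eq:slope}
\E[X_{n+1}-m_X\mid X_1,\ldots,X_n]=\lambda_n\sum_{i\leq n}(X_i-m_X).
\end{align}
Taking covariances with $\hat X_1$ shows that $\lambda_1=\Var p(\hx)/\Var\hat X_1$ for every $\xi$, and that $\lambda_1=\lambda_n\{1+(n-1)\lambda_1\}$. Parts 1 and 3 of Assumption~\ref{ass} give $0<\lambda_1<1$. So $\lambda_n=1/(s+n)$, where $s=1/\lambda_1-1$.

The same argument gives \eqref{eq:slope} and the relation between the slopes for the $Y_i$, with slopes $\lambda_n'$. It remains to show that $\lambda_1'=\lambda_1$. For $n=1$,
\begin{align*}
\gamma_2&=\E[(\hat Y_1-\hat Y_2)h(Y_1)]=(1-\lambda_1')\Cov(\hat Y_1,h(Y_1)),\\
-\gamma_1&=\E[(\hat Y_1-\hat Y_2)h_1(Y_1)]=(1-\lambda_1')\Cov(\hat Y_1,h(Y_2))=\lambda_1'\gamma_2.
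\end{align*}
Thus $\lambda_1=-\gamma_1/\gamma_2=\lambda_1'$.
\end{proof}

From now on the two variables play symmetric roles, so each lemma also holds with $X$ and $Y$ exchanged. Let $a=s\,\E p$ and $b=s\,\E q$. Define
\begin{align*}
\sL_X=\Big\{f\in L^1(a):\ \E[f(X_{n+1})\mid X_1,\ldots,X_n]=\frac{a(f)+\sum_{i\leq n}f(X_i)}{s+n}\ \text{ for all }n\Big\},
\end{align*}
and define $\sL_Y\subseteq L^1(b)$ likewise. These are closed subspaces that do not depend on $\beta$. By Lemma~\ref{lemma:linear}, they contain the affine functions.

Let $T\sim\text{Gamma}(s,1)$ be independent of everything else, and put $M=Tp$ and $N=Tq$. Then $M$ is independent of $v$, and $N$ is independent of $u$. Let $C_c^+$ denote the nonnegative continuous functions with compact support.

\begin{lemma}
\label{lemma:flow}
\leavevmode
\begin{enumerate}
\item A function $f\in L^1(a)$ belongs to $\sL_X$ if and only if
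\begin{align}
\label{eq:stein}
\E\big[\{M(f)+M(fh)-a(f)\}\,e^{-M(h)}\big]=0\qquad\text{for all }h\in C_c^+.
\end{align}
\item Let $g\in\sL_Y$ be continuous. For every bounded measurable function $F$ of a locally finite measure and of $u$,
\begin{align}
\label{eq:flow}
\E F(e^{tg}N,u)-\E F(N,u)=\int_0^t\E\big[F(e^{\tau g}N,u)\{N(g)-b(g)\}\big]\,d\tau.
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
1. Replace $h$ by $zh$ in \eqref{eq:stein}. The left side is analytic for $\operatorname{Re}z>-1/\sup h$. Since $\E T^{n+1}=(s+n)\E T^n$, its $n$th derivative at zero is
\begin{align*}
(-1)^n\,\E T^n\cdot\E\Big[\Big\{(s+n)f(X_{n+1})-a(f)-\sum_{i\leq n}f(X_i)\Big\}\prod_{i\leq n}h(X_i)\Big].
\end{align*}
The last expectation is the integral of $h^{\otimes n}$ against a finite symmetric signed measure. By polarization, it vanishes for all $h\in C_c^+$ if and only if that measure is zero. These conditions, for all $n$, define $\sL_X$.

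2. For $F=e^{-N(h)}$ with $h\in C_c^+$, differentiate in $t$ and apply part 1, for $\sL_Y$, to $he^{tg}$. These functions form a multiplicative class that generates the $\sigma$-field on locally finite measures. The monotone class theorem and the independence of $N$ and $u$ give the general case.
\end{proof}

\begin{lemma}
\label{lemma:transfer}
Let $\beta\in\sB$ and $v\sim G_\beta$.
\begin{enumerate}
\item Let $g\in\sL_Y$ be a polynomial that is bounded above by an affine function. Then the law of $[e^gv]$ is absolutely continuous with respect to $G_\beta$.
\item For every $\zeta$, the function $f_v(x):=\nu_x(\hy)$ belongs to $\sL_X$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:uv}, both $v=[e^{-\Lambda_u(\beta\,\cdot)}N]$ and $M=\int\kappa_y\,N(dy)$ are functions of $(N,u)$. Replacing $N$ by $e^gN$ turns $v$ into $[e^gv]$ and turns $M(dx)$ into $\nu_x(e^g)M(dx)$.

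1. It suffices to show that $\Pb(N\in D)=0$ implies $\Pb(e^gN\in D)=0$. Let
\begin{align*}
D_R=\{w\in D:\ w(|g|(1+e^{-g}))\leq R\},\qquad \rho(t)=\Pb(e^{tg}N\in D_R).
\end{align*}
If $e^{\tau g}N\in D_R$ for some $\tau\in[0,1]$, then $N(|g|)\leq R$. So \eqref{eq:flow} gives $\rho(t)\leq(R+|b(g)|)\int_0^t\rho$ on $[0,1]$, and $\rho(1)=0$ by Gronwall's inequality. Since $q\in\sM_r$, we have $N(|g|(1+e^g))<\infty$ almost surely. Now let $R\to\infty$.

2. Since $\E\int\nu_x(|\hy|)\,a(dx)=b(|\hy|)$, we have $f_v\in L^1(a)$ almost surely. Fix $h\in C_c^+$. Put $c=\E e^{-M(h)}$ and $\ell=2+\sup\{|\beta^\top x|:h(x)>0\}$. Write $v_t=[e^{t\hy}v]$ and $M_t(dx)=\nu_x(e^{t\hy})M(dx)$.

Let $\varphi(v)$ be a continuous, compactly supported function of $v(e^{\ell|y|})$ and of the $v$-integrals of finitely many bounded functions. Apply \eqref{eq:flow} with $g=\hy$ and $F=\varphi(v)(e^{-M(h)}-c)$. By the independence of $M$ and $v$, we have $\E[\varphi(v_t)(e^{-M(h)}-c)]=0$ for every $t$. Also, $N(\hy)=M(f_v)$. Therefore
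\begin{align}
\label{eq:pong}
\E\big[\varphi(v_t)(e^{-M_t(h)}-e^{-M(h)})\big]
=\int_0^t\E\big[\varphi(v_\tau)(e^{-M_\tau(h)}-c)\{M(f_v)-b(\hy)\}\big]\,d\tau.
\end{align}
If $\varphi(v_t)\neq0$, then $v_t(e^{\ell|y|})\leq R$ for a constant $R$. For $|t|\leq1$ and $h(x)>0$, this implies
\begin{align*}
\nu_x(e^{|y|})\leq\frac{v_t(e^{\ell|y|})}{v_t(e^{-\ell|y|})}\leq R^2,
\end{align*}
and hence $|M_t(h)-M(h)|\leq|t|R^2\,T\sup h$. We may thus divide \eqref{eq:pong} by $t$ and let $t\to0$ by dominated convergence. Using the independence of $M$ and $v$ once more, we get
\begin{align*}
-\E\big[\varphi(v)M(f_vh)e^{-M(h)}\big]=\E\big[\varphi(v)\{M(f_v)-a(f_v)\}e^{-M(h)}\big].
\end{align*}
Such functions $\varphi$ determine conditional expectations given $v$. So, for almost every $v$, \eqref{eq:stein} holds for $f_v$ and this $h$. A countable dense set of functions $h$ completes the proof.
\end{proof}

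\begin{lemma}
\label{lemma:quartic}
If $q$ is non-normal with positive probability, then $\hx^2,\hx^3,\hx^4\in\sL_X$ for every $\xi$.
\end{lemma}

\begin{proof}
A law in $\sM_r$ is normal if its projections on a countable dense set of directions are normal. So we can fix $\zeta$ such that $\hy$ is non-normal under $q$ with positive probability. Let $c_j(w)$ be the $j$th cumulant of $\hy$ under $w$.

We claim that $\Pb(c_j(q)\neq0)>0$ for each $j\geq3$. Otherwise, Lemma~\ref{lemma:transfer}.1 with $\beta=0$ shows that, almost surely, $c_j([e^{t\hy}q])=0$ for all rational $t$. Then $\Lambda_q(t\zeta)$ is a polynomial in $t$. By the theorem of Marcinkiewicz (1939), a characteristic function that is the exponential of a polynomial is normal or degenerate. This contradicts the choice of $\zeta$.

Let $j\in\{2,3,4\}$, and suppose that all lower powers of $\hx$ belong to $\sL_X$. Take $\beta=\varepsilon\xi\zeta^\top$ and note that $\E\,a(|f_v|^5)\leq b(|y|^5)$. Combine this bound and Markov's inequality with the claim, Lemma~\ref{lemma:small} and Lemma~\ref{lemma:transfer}.2. We obtain $\delta,C>0$ such that, for every small $\varepsilon$, some $v$ satisfies
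\begin{align*}
f_v\in\sL_X,\qquad|c_{j+1}(v)|\geq\delta,\qquad\|v\|\leq C,\qquad a(|f_v|^5)\leq C.
\end{align*}
For this $v$, the function
\begin{align*}
g_\varepsilon(x)=\frac{j!}{c_{j+1}(v)\,\varepsilon^j}\Big\{f_v(x)-\sum_{i=0}^{j-1}c_{i+1}(v)\frac{(\varepsilon\hx)^i}{i!}\Big\}
\end{align*}
belongs to $\sL_X$. Now $f_v(x)$ is the derivative of $t\mapsto\Lambda_v(t\zeta)$ at $\varepsilon\hx$. The first six derivatives of that map are bounded on $[-1,1]$ in terms of $\|v\|$. Hence, for a constant $C'$ that does not depend on $\varepsilon$,
\begin{align*}
|g_\varepsilon(x)-\hx^j|\leq
\begin{cases}
C'\varepsilon|\hx|^{j+1},&|\hx|\leq1/\varepsilon,\\
C'|\hx|^j(1+|f_v(x)|),&|\hx|>1/\varepsilon.
\end{cases}
\end{align*}
The first region contributes $O(\varepsilon)$ to the $L^1(a)$ norm. By H\"older's inequality, the second contributes at most a constant times $(\int_{|\hx|>1/\varepsilon}|\hx|^{5j/4}\,da)^{4/5}$. This tends to zero because $5j/4\leq5$. As $\sL_X$ is closed, $\hx^j\in\sL_X$.
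\end{proof}

\begin{lemma}
\label{lemma:total}
If $\hy^2,\hy^3,\hy^4\in\sL_Y$ for some $\zeta$, then $\sL_X=L^1(a)$ and $H_0=\DP_a$.
\end{lemma}

\begin{proof}
Fix $\xi$ and $\beta=\varepsilon\xi\zeta^\top\in\sB$. By Lemma~\ref{lemma:transfer}, almost every $v$ satisfies $f_{[e^{g(\hy)}v]}\in\sL_X$ for all quartics $g$ with rational coefficients and negative leading coefficient. Fix such a $v$ for which $\int\nu_x(|\hy|)\,a(dx)<\infty$ and the law $w$ of $\hy$ is not a point mass. This is possible because $v$ and $q$ have the same null sets.

\emph{Concentration on two points.} Let $z_1<z_2$ lie in the support of $w$, let $\pi\in(0,1)$, and put $S(z)=(z-z_1)^2(z-z_2)^2$. Let $g_j(z)=-jS(z)+t_jz$, where $t_j$ is chosen so that $[e^{g_j}w]$ has mean $\bar z=(1-\pi)z_1+\pi z_2$. Such a $t_j$ exists because $\bar z$ is interior to the convex hull of the support.

We claim that $t_j/j\to0$. Suppose that $t_j\geq\delta j$ along a subsequence, with $\delta>0$. Then $\bar z$ is at least the mean of $[e^{j(\delta z-S)}w]$. For any $\eta>0$, the function $\delta z-S(z)$ is at most $\delta(z_2-\eta)$ for $z\leq z_2-\eta$, and exceeds $\delta(z_2-\eta/2)$ near $z_2$. So the lower limit of these means is at least $z_2$, which is a contradiction. The case $t_j\leq-\delta j$ is symmetric.

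It follows that $w(e^{g_j})\geq e^{-o(j)}$. Outside any neighborhood of $\{z_1,z_2\}$, we have $g_j\leq-cj$ for some $c>0$ and all large $j$. Since the mean stays at $\bar z$, the moment generating functions of $[e^{g_j}w]$ converge locally uniformly to that of $(1-\pi)\delta_{z_1}+\pi\delta_{z_2}$.

Let $R=1+|z_1|+|z_2|$. For large $j$, we have $g_j'>0$ on $(-\infty,-R]$ and $g_j'<0$ on $[R,\infty)$. Small enough changes of the coefficients preserve these signs and the convergence, so we may take $g_j$ to have rational coefficients. Then $f_j:=f_{[e^{g_j(\hy)}v]}\in\sL_X$. Cumulant generating functions are convex, so their derivatives converge too. Thus, for every $x$,
\begin{align}
\label{eq:logistic}
f_j(x)\to z_1+(z_2-z_1)\,\sigma\Big(\log\frac{\pi}{1-\pi}+\varepsilon(z_2-z_1)\hx\Big),\qquad\sigma(t)=\frac{e^t}{1+e^t}.
\end{align}

\emph{Domination.} The value $f_j(x)$ is the mean of $\hy$ under $[e^{g_j(\hy)}\nu_x]$. It is at most $R$ if $v(\hy>R)=0$. Otherwise it is at most the conditional mean given $\hy>R$. Since $g_j$ decreases there, this conditional mean is at most $\nu_x(\hy\mid\hy>R)$. The last quantity increases with $\hx$, and for $\hx\geq0$ it is at most $\nu_x(|\hy|)/v(\hy>R)$. The lower bound is similar. Hence $|f_j(x)|\leq C\{1+\nu_x(|\hy|)\}$, and \eqref{eq:logistic} holds in $L^1(a)$.

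\emph{Density.} We have shown that for every $\xi$ there is $c>0$ such that $\sigma(\alpha+c\hx)\in\sL_X$ for all $\alpha\in\R$. Let $\phi\in L^\infty(a)$ annihilate $\sL_X$. Differentiating in $\alpha$ gives $\int\sigma'(\alpha+c\hx)\phi(x)\,a(dx)=0$ for all $\alpha$. The Fourier transform of the logistic density $\sigma'$ has no zeros, so the Fourier transform of the measure $\phi\,a$ vanishes on the line $\R\xi$. Since $\xi$ is arbitrary, $\phi=0$. By the Hahn--Banach theorem, $\sL_X=L^1(a)$.

The predictive law of $X_{n+1}$ is therefore $(a+\sum_{i\leq n}\delta_{X_i})/(s+n)$. A sequence with this predictive rule is directed by $\DP_a$ (Blackwell and MacQueen, 1973).
\end{proof}

\begin{lemma}
\label{lemma:dir}
If $H_0=\DP_a$ and $G_0=\DP_b$, then the system is the Dirichlet system.
\end{lemma}

\begin{proof}
Fix $\beta\in\sB$. By convexity,
\begin{align*}
\int x^\top\beta y\,u(dx)\leq\Lambda_u(\beta y)\leq\int x^\top\beta y\,\kappa_y(dx).
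\end{align*}
Also, $\E\int|y|\,\kappa_y(|x|)\,b(dy)=s\,\E|X_1||Y_1|<\infty$. So $\Lambda_u(\beta\,\cdot)\in L^1(b)$ almost surely. Given $u$, we have $q\sim\DP_b$. By \eqref{eq:uv} and Lemma~\ref{lemma:tilt}, the law of $(u,v)$ is the left side of
\begin{align*}
Z(u,v)^{-s}\,e^{b(\Lambda_u(\beta\,\cdot))}H_\beta(du)\,\DP_b(dv)
=Z(u,v)^{-s}\,\DP_a(du)\,e^{a(\Lambda_v(\beta^\top\cdot))}G_\beta(dv).
\end{align*}
By symmetry it is also the right side. Lemma~\ref{lemma:tilt} shows that $Z(u,v)$ is finite almost everywhere for both $H_\beta\otimes\DP_b$ and $\DP_a\otimes G_\beta$, so its power cancels. Equal nonzero $\sigma$-finite product measures have proportional factors. This gives Definition~\ref{def:dir}.
\end{proof}

\begin{lemma}
\label{lemma:normal}
If $p$ and $q$ are almost surely normal, then the system is a normal system.
\end{lemma}

\begin{proof}
\emph{Joint normality.} By the remark after Definition~\ref{def:normal}, there is a normal law $\theta^*$ with margins $p$ and $q$ and a precision matrix of the form \eqref{eq:Omega}. By \eqref{eq:uv}, $d\theta/d\theta^*=e^{f(x)+g(y)}$ for some real functions $f$ and $g$. We use a truncation argument that is standard in entropic optimal transport. Let $f_j$ and $g_j$ be the truncations of $f$ and $g$ to $[-j,j]$. Since the margins agree,
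\begin{align*}
\int(f_j+g_j)(e^{f+g}-1)\,d\theta^*=0.
\end{align*}
The integrand is nonnegative, so it vanishes almost everywhere. Letting $j\to\infty$ gives $\theta=\theta^*$.

Thus $u$ and $v$ are normal with precisions $A$ and $B$. The precisions of $p$ and $q$ are
\begin{align*}
P=A-\beta B^{-1}\beta^\top,\qquad Q=B-\beta^\top A^{-1}\beta.
\end{align*}
Here $P$ is independent of $B$, $Q$ is independent of $A$, and the laws of $P$ and $Q$ do not depend on $\beta$. Let $\Sigma_X=\E P^{-1}$ and $\Sigma_Y=\E Q^{-1}$, which are finite by Assumption~\ref{ass}.2.

\emph{The precisions.} Let $\varphi$ and $\chi$ be smooth functions on the positive semidefinite cones, bounded together with their first two derivatives. Take $\beta=\varepsilon\xi\zeta^\top$, so that $Q=B-\varepsilon^2(\xi^\top A^{-1}\xi)\zeta\zeta^\top$. Since $A\succeq P$ and $B\succeq Q$, both $B-Q$ and $A-P$ tend to zero in probability as $\varepsilon\downarrow0$. By the mean value theorem,
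\begin{align*}
\varepsilon^{-2}\{\chi(Q)-\chi(B)\}+(\xi^\top P^{-1}\xi)\,\zeta^\top\nabla\chi(B)\zeta\to0
\end{align*}
in probability. The expression is bounded by a constant times $\xi^\top P^{-1}\xi$, so it also tends to zero in $L^1$. Using the independence of $P$ and $B$,
\begin{align*}
\varepsilon^{-2}\Cov(\varphi(P),\chi(Q))\to-\Cov(\varphi(P),\xi^\top P^{-1}\xi)\;\zeta^\top\E[\nabla\chi(Q)]\zeta.
\end{align*}
The same limit can be computed with the variables exchanged. Hence
\begin{align*}
\Cov(\varphi(P),\xi^\top P^{-1}\xi)\;\zeta^\top\E[\nabla\chi(Q)]\zeta
=\Cov(\chi(Q),\zeta^\top Q^{-1}\zeta)\;\xi^\top\E[\nabla\varphi(P)]\xi.
\end{align*}
First fix $\zeta$ and $\chi(Q)=e^{-\tr Q}$, and then fix $\xi$ and $\varphi(P)=e^{-\tr P}$. This yields one constant $\omega$ such that, for all $\varphi$ and $\chi$,
\begin{align}
\label{eq:wishart}
\E[\varphi(P)(P^{-1}-\Sigma_X)]=-\omega\,\E\nabla\varphi(P),\qquad
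\E[\chi(Q)(Q^{-1}-\Sigma_Y)]=-\omega\,\E\nabla\chi(Q).
\end{align}

Now let $\beta\in\sB$ be arbitrary. If $\omega=0$, then $P^{-1}=\Sigma_X$ and $Q^{-1}=\Sigma_Y$ almost surely, which is the case $k=\infty$.

If $\omega\neq0$, let $\varphi$ be smooth with compact support in the open cone of $r\times r$ matrices. Condition on $A$ and apply \eqref{eq:wishart} to $\chi(Q)=\varphi(Q+\beta^\top A^{-1}\beta)=\varphi(B)$. We have $Q^{-1}=B^{-1}+B^{-1}\beta^\top P^{-1}\beta B^{-1}$, and $P$ is independent of $B$. Therefore
\begin{align*}
-\omega\,\E\nabla\varphi(B)=\E\big[\varphi(B)\{B^{-1}+B^{-1}\beta^\top\Sigma_X\beta B^{-1}-\Sigma_Y\}\big]=\E[\varphi(B)\nabla\Psi(B)],
\end{align*}
with $\Psi$ as in \eqref{eq:Psi}. So the law of $B$, multiplied by $e^{-\Psi/\omega}$, has zero distributional gradient on a connected open set. It follows that $B$ has density proportional to $e^{k\Psi}$, where $k=1/\omega$. Integrability at $\beta=0$ forces $k>0$. By symmetry, $A$ has the required law with the same $k$.

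\emph{The means.} Let $\mu$ be the mean of $\nu_{m_X}$. Tilting $v$ by $e^{t\hy}$ fixes $B$ and moves $\mu$ to $\mu+tB^{-1}\zeta$. Since $f_v$ is affine, $\E[N(\hy)\mid v]=a(f_v)=s\,\zeta^\top\mu$. Apply \eqref{eq:flow} with $g=\hy$ to a smooth, compactly supported function $\varphi(B,\mu)$, and differentiate at $t=0$. As $\zeta$ is arbitrary,
\begin{align*}
\E[B^{-1}\nabla_\mu\varphi(B,\mu)]=s\,\E[\varphi(B,\mu)(\mu-m_Y)].
\end{align*}
The same zero-gradient argument, applied conditionally on $B$, gives $\mu\mid B\sim\mathrm N(m_Y,(sB)^{-1})$. The retrospective mean is treated in the same way. This gives Definition~\ref{def:normal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}.2]
If $p$ and $q$ are almost surely normal, apply Lemma~\ref{lemma:normal}. Otherwise, by symmetry, suppose that $q$ is non-normal with positive probability. Lemma~\ref{lemma:quartic} gives $\hx^2,\hx^3,\hx^4\in\sL_X$. Lemma~\ref{lemma:total}, with the variables exchanged, then gives $\sL_Y=L^1(b)$ and $G_0=\DP_b$. In particular, $\hy^2,\hy^3,\hy^4\in\sL_Y$, so a second application of Lemma~\ref{lemma:total} gives $H_0=\DP_a$. By Lemma~\ref{lemma:dir}, the system is a Dirichlet system.
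\end{proof}

\end{document}
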